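# Off-Policy Forecasting under Arbitrary Non-Stationarity Is Possible Exactly When the Environment's Memory Is Online Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed policy faces changes caused by the outside world (*passive* non-stationarity) and by its own past actions (*active* non-stationarity). Existing methods for predicting its future performance assume that these changes follow a fixed law. We determine what can be predicted from a single lifetime when there is no such law. The dynamics may change arbitrarily after every episode, and there are no resets and no mixing. In exchange, the forecaster may experiment, and may randomize the date and duration of the deployment. We prove that the counterfactual future performance of every candidate policy can be predicted consistently *if and only if* the class of functions through which the environment remembers the agent is online learnable. One model-free procedure succeeds for every such class while experimenting on a vanishing fraction of episodes. With $d$ memory states and $n$ episodes, the minimax squared error is $d/\log n$ up to a factor $\log^3((\log n)/d)$, so prediction is possible exactly when $d=o(\log n)$. Nearly the same rate holds for auto-regressive performances with arbitrarily changing coefficients. For binary classes, the worst-case lifetime required is doubly exponential in the Littlestone dimension.

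## 1 Introduction

Before replacing a treatment protocol, a recommender or a robot's controller, one would like to know how the replacement will perform. Two things make this hard. The world drifts for reasons unrelated to the agent, and it also reacts to what the agent does: populations acquire resistance, users form habits, and motors wear out. Usually both happen together, and only one history is ever observed.

Chandak et al. (2022) formulated off-policy evaluation for this *hybrid* setting. Their method, OPEN, rests on a two-part assumption. First, the law governing the changes is itself constant, which they call higher-order stationarity. Second, a policy's recent performances summarize everything relevant about the past. The first part is hard to defend when the passive changes come from epidemics, elections or competitors. It also appears indispensable, because arbitrary changes can sever any link between past and future (Chandak et al., 2020a).

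For purely passive changes there is a way around this obstacle. Drucker (2013) showed that the future average of *any* bounded sequence can be predicted if the prediction window is chosen at random. That argument needs a single sequence that ignores the agent. Under active changes, every policy and every deployment date leads to a different future, and almost none of these futures is observed. We therefore ask:

> *If the way the environment changes is itself arbitrary, which forms of dependence on past actions still allow a policy's future performance to be predicted?*

**Contributions:** We answer this question for forecasts whose date and horizon may be randomized. We describe the environment's memory of the agent by a function class $\mathcal F$, and leave the passive changes unrestricted. Consistent forecasting is possible exactly when $\mathcal F$ is online learnable (Theorem 1). A procedure that we call MUSE (**mu**lti-**s**cale **e**valuation) achieves it without knowing $\mathcal F$ (Theorem 2). We also give nearly matching rates for finite and linear memory (Theorems 2 and 3), and determine the worst-case dependence on the Littlestone dimension (Theorem 4). The lower bounds hold against all adaptive experiments.

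Two insights underlie the positive results. **(a)** Suppose that short-run and long-run values disagree at many time scales. Averaging over these scales then produces a long family of threshold functions, which an online learnable class cannot support. **(b)** At the remaining scales, rare short trials of a policy reveal the value of a much longer deployment that has not yet begun.

## 2 Related Work

Thomas et al. (2017) and Chandak et al. (2020a,b) forecast performance under structured passive changes. Chandak et al. (2022) allow active changes, and study the consistency of an estimator for a first-order linear auto-regression with a constant coefficient. These methods use logged data and a prescribed date. Our results need far less structure, but they require control over data collection.

Selective prediction was introduced by Drucker (2013), and Qiao and Valiant (2019) proved that its optimal squared error is $\Theta(1/\log n)$. Extensions appear in Qiao and Valiant (2021) and Liu and Qiao (2025). The sequences in these works do not react to the forecaster, which is the case $d=1$ below. Feige et al. (2017) use a related local repetition lemma to compete with stateful policies.

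Switchback experiments allow arbitrary passive changes together with carryover effects. The carryover is typically assumed to end after a fixed time (Bojinov et al., 2023) or to decay geometrically (Hu and Wager, 2022), and the target is the effect during the experiment. Hu (2026) studies designs with random durations. In our setting the effects may be permanent, and the target lies in the future.

Our key estimates bound fluctuations of ergodic averages. Such bounds are known for contractions of Hilbert spaces (Jones et al., 1996) and of uniformly convex spaces (Avigad and Rute, 2015). We need them for time-varying Markov kernels, in the supremum norm over starting states. Insight (a) is a quantitative relative of the mean ergodic theorem of Eberlein (1949) and the double-limit criterion of Grothendieck (1952). The link between thresholds and Littlestone dimension is due to Shelah (see Hodges, 1981). Alon et al. (2019) used it for private learning, and Daskalakis and Golowich (2022) give a real-valued version. To our knowledge, it has not been connected to policy evaluation.

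## 3 Arbitrarily Non-Stationary Decision Processes

**Notation:** In episode $i\le n$ the agent faces an unknown POMDP $M_i$ from a finite set $\mathcal M_i$ of any size. Distinct elements of $\mathcal M_i$ may behave identically within an episode. The agent executes a policy, and observes a trajectory $H_i$ with return $G_i\in[0,1]$. Then

$$M_{i+1}\sim\mathcal T_i(M_i,H_i,\cdot).$$

The sets $\mathcal M_i$ and kernels $\mathcal T_i$ are fixed in advance, and **may depend on $i$ arbitrarily**. Together with $M_1$ they form an *environment*. Random external events are covered by conditioning on them.

There is an incumbent policy $\beta$ and a set $\Pi=\{\pi_1,\dots,\pi_K\}$ of candidates. For the lower bounds, we assume that $\pi_1$ and $\pi_2$ are deterministic and disagree on some observation. Constants $c,C>0$ depend only on $K$. Intervals consist of integers.

**Problem Statement:** A *forecaster* chooses its policies adaptively, and stops just before an episode $\tau$ of its choice. Let $\mathcal D$ be everything it has seen or drawn by then. It announces:

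1. a horizon $L\ge1$;
2. a *handover*, which is a probability distribution over sequences of at most $L$ policies;
3. a number $\widehat{\mathscr J}(\pi)$ for each $\pi\in\Pi$.

To deploy $\pi$, a sequence is drawn from the handover and executed. This leads to an episode $\sigma\in[\tau,\tau+L]$, from which $\pi$ runs for $L$ episodes. We require $\sigma+L-1\le n$. The target and the risk are

$$\mathscr J(\pi):=\mathbb E\Big[\frac1L\sum_{t=\sigma}^{\sigma+L-1}G_t\;\Big|\;\mathcal D;\ \pi\text{ deployed}\Big],\qquad 
\mathrm{Risk}:=\mathbb E\max_{\pi\in\Pi}\big(\widehat{\mathscr J}(\pi)-\mathscr J(\pi)\big)^2 .$$

With an empty handover, $\mathscr J(\pi)$ is the target of Chandak et al. (2022) divided by $L$. All candidates share the handover, so their values are directly comparable, although at most one of them can be deployed. Appendix A shows why the date, the horizon and the handover must be randomized.

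## 4 Understanding Which Structure Is Needed

The past affects the future value of $\pi$ through the *response functions*

$$J^\pi_{s,t}(m):=\mathbb E_\pi[G_t\mid M_s=m],\qquad s\le t,\ m\in\mathcal M_s .$$

Let $\mathcal F$ be a nonempty class of functions from a set $\mathcal X$ to $[0,1]$.

**Assumption 1** (memory class $\mathcal F$). *For every $\pi\in\Pi$ and $s$, there is a map $\chi_s:\mathcal M_s\to\mathcal X$ such that each $J^\pi_{s,t}$, $t\ge s$, equals $f\circ\chi_s$ for some $f\in\mathcal F$.*

Think of $\chi_s(M_s)$ as what the environment remembers about the agent. It is unobserved, and both $\chi_s$ and $f$ may change arbitrarily with time. Let $\mathrm{Risk}_n(\mathcal F)$ be the minimax risk over environments satisfying Assumption 1.

We will also give rates under two concrete conditions.

- **Memory size $d$:** $|\mathcal M_i|\le d$ for all $i$. Arbitrary passive non-stationarity has $d=1$.
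- **Memory rank $d$:** for each $\pi$ and $s$, the functions $(J^\pi_{s,t})_{t\ge s}$ span a space of dimension at most $d$.

Memory size $d$ implies memory rank $d$. For another example, suppose that $M_i$ records the last $p$ performances of $\pi$, and that under $\pi$ the conditional mean of the next one is affine in them. The rank is then at most $p+1$, *however the coefficients vary with $i$*. This is OPEN's linear model without higher-order stationarity.

The sequential Rademacher complexity of $\mathcal F$ is

$$\mathfrak R_h(\mathcal F):=\sup_{\mathbf x}\ \mathbb E\sup_{f\in\mathcal F}\frac1h\sum_{a=1}^h e_a f\big(\mathbf x_a(e_1,\dots,e_{a-1})\big),$$

where the $e_a$ are independent fair signs and the $\mathbf x_a$ are arbitrary $\mathcal X$-valued maps. Consider a complete binary tree whose nodes $v$ carry pairs $(x_v,w_v)\in\mathcal X\times\mathbb R$. It is *shattered with margin $\gamma$* if every full sequence of turns has an $f\in\mathcal F$ with $f(x_v)\ge w_v+\gamma$ at its right turns and $f(x_v)\le w_v-\gamma$ at its left turns.

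Rakhlin et al. (2015) prove that three properties are equivalent: $\mathcal F$ is *online learnable* under absolute loss; $\mathfrak R_h(\mathcal F)\to0$; and for each margin, shattered trees have bounded depth. For binary classes, this means finite Littlestone dimension.

Finally, a *$\gamma$-ladder* of length $r$ consists of $x_1,\dots,x_r\in\mathcal X$, $f_1,\dots,f_r\in\mathcal F$ and a number $\alpha$ with

$$f_j(x_i)\ge\alpha+\gamma\quad(i<j),\qquad f_j(x_i)\le\alpha\quad(i>j).$$

**Theorem 1.** *For every class $\mathcal F$, the following are equivalent.*

1. *$\mathrm{Risk}_n(\mathcal F)\to0$.*
2. *For every $\gamma>0$, the $\gamma$-ladders in $\mathcal F$ have bounded length.*
3. *$\mathcal F$ is online learnable.*

*If these conditions fail, then $\inf_n\mathrm{Risk}_n(\mathcal F)>0$.* (See Appendix B.4 for the proof.)

Every class that is totally bounded in the supremum norm is online learnable. This covers carryover that fades at any uniform rate. It also covers uniformly Lipschitz responses on a compact memory space, where nothing needs to fade. Norm-bounded linear responses on a Hilbert ball are covered as well.

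Thresholds on $[0,1]$ are not online learnable. Chandak et al. (2022) mention a motor that degrades invisibly and then fails as a case where their assumption breaks down. Theorem 1 shows that arbitrarily fine threshold behavior is the *only* obstruction.

## 5 Model-Free Forecasting

### 5.1 Probing at Many Time Scales

MUSE has two integer parameters, $g=2^u\ge2$ and $q\ge Kg^4$, such that

$$B:=\Big\lfloor\frac{\log n}{2g\log q}\Big\rfloor\ge1 .$$

Put $N:=\lfloor n/2\rfloor$ and $\Lambda:=q^{gB}$. Then $n^{1/4}\le\Lambda\le\sqrt n$ and $4\Lambda\le N$. Define

$$\ell_k:=q^k,\qquad p_k:=\frac1{Kg^2\ell_k},\qquad W_k:=Kg^3\ell_k .$$

A *$(k,\pi)$-probe* executes $\pi$ for $\ell_k$ consecutive episodes.

1. **Choose a band.** Draw $b$ uniformly from $[0,B)$. The band is $[bg,(b+1)g)$.
2. **Collect data.** At each episode not covered by an earlier probe, start a $(k,\pi)$-probe with probability $p_k$, for each $k$ in the band and each $\pi\in\Pi$. These events are mutually exclusive. If none occurs, execute $\beta$ for that episode.
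3. **Choose a window.** Independently, draw $k$ uniformly from the band and $\tau$ uniformly from $(\Lambda,N-\Lambda]$. Announce $L=\ell_{k+1}$. The handover continues Step 2 for a number of episodes uniform on $[0,W_k)$.
4. **Forecast.** Add the mean returns of the $(k,\pi)$-probes contained in $[\tau-W_k,\tau)$, and divide by $g$. Clip the result to $[0,1]$ to obtain $\widehat{\mathscr J}(\pi)$.

Since $p_kW_k=g$, Step 4 is importance sampling at the level of whole probes. An episode belongs to a probe with probability at most $\sum_{k,\pi}p_k\ell_k=1/g$. The handover is shorter than $L/g$.

### 5.2 Reduction to Variation across Scales

Fix $\pi$ and drop it from the notation. The value of running it for $\ell$ episodes is

$$V_s^\ell(m):=\frac1\ell\sum_{t=s}^{s+\ell-1}J_{s,t}(m).$$

For integers $Q\ge q$ and $S\ge1$ with $Q^S=\Lambda$, define

$$\delta_k(Q):=\frac1N\sum_{s=1}^N\big\|V_s^{Q^k}-V_s^{Q^{k+1}}\big\|_\infty^2,\qquad 
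\mathcal V(Q):=\frac1S\sum_{k=0}^{S-1}\delta_k(Q).$$

Thus $\mathcal V(Q)$ measures how much the value typically changes when a deployment is made $Q$ times longer. The maximum over states makes it independent of how the data are collected.

**Lemma 1.** *Suppose that $\mathcal V(Q)\le\varepsilon+D/S$ for all such $(Q,S)$ and all $\pi\in\Pi$. Then MUSE has*

$$\mathrm{Risk}\le C\Big(\frac1g+\varepsilon+\frac{u^2D}{gB}\Big).$$

See Appendix B.1 for the proof.

### 5.3 Short Deployments Predict Long Ones

**Lemma 2.** *Under Assumption 1, for every $h\ge1$,*

$$\mathcal V(Q)\le 8\,\mathfrak R_h(\mathcal F)+\frac4Q+\frac{3\cdot2^h}{S}.$$

See Appendix B.2 for the proof. For finite and linear memory, a potential argument gives much stronger bounds.

**Lemma 3.** *With memory size $d$, we have $\mathcal V(Q)\le C(1/Q+d/S)$. With memory rank $d$, for every $\theta\in(0,1]$,*

$$\mathcal V(Q)\le C\Big(\theta+\frac1Q+\frac{d\log(2d/\theta)}S\Big).$$

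See Appendix B.3 for the proof. Intuitively, lengthening a deployment can change its value either because trajectories merge or because passive fluctuations average out. Each effect has a total budget of order $d$ across all scales.

### 5.4 Guarantees

The *default tuning* takes $q=Kg^4$, with $g$ the largest power of two for which $B\ge1$. It uses no knowledge of the environment.

**Theorem 2.** *Let $n\ge C$.*

**(a)** *Under Assumption 1, MUSE with the default tuning satisfies, for every $h\ge1$,*

$$\mathrm{Risk}\le C\Big(\mathfrak R_h(\mathcal F)+\frac{2^h(\log\log n)^3}{\log n}\Big).$$

**(b)** *With memory rank $d$, the default tuning gives $\mathrm{Risk}\le Cd(\log\log n)^4/\log n$.*

**(c)** *With memory size $d$ and $x:=d/\log n\le1/2$, a tuning that depends on $d$ gives $\mathrm{Risk}\le Cx\log^3(1/x)$.*

*Proof.* The default tuning has $g\ge c\log n/\log\log n$ and $u\le C\log\log n$. Part (a) follows from Lemmas 1 and 2. Part (b) is trivial when $d>\log n$. Otherwise it follows from Lemmas 1 and 3 with $\theta=1/g$.

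For (c) we may assume that $x$ is small, since the risk is at most one. Take $q=Kg^4$, with $g$ the largest power of two such that $2dg\log q\le\log n$. Then $B\ge d$, $u\le C\log(1/x)$ and $1/g\le Cx\log(1/x)$. Lemmas 1 and 3 give $\mathrm{Risk}\le Cu^2/g$. ∎

**Remark 1.** Let $\rho$ be any of these bounds. The intervals $\widehat{\mathscr J}(\pi)\pm\sqrt{\rho/\eta}$ cover all targets with probability at least $1-\eta$. Deploying the candidate with the highest forecast loses at most $2\sqrt\rho$ in expectation relative to the best candidate.

**Remark 2.** At fixed accuracy, MUSE can extrapolate by a polynomial factor. With memory size $d$, fix $g$ and take $q=\lfloor n^{1/(2gd)}\rfloor$. For large $n$ the risk is at most $Cu^2/g$, while the horizon is $q/(Kg^3)$ times longer than the window of data used.

## 6 Analysis of Optimality

***Q1. How much memory can be tolerated?***

**Theorem 3.** *For all $d\ge1$ and $n\ge2$, every forecaster has risk at least $c\min\{1,d/\log n\}$ on some environment of memory size $d$.* (See Appendix B.5 for the proof.)

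Together with Theorem 2(c), this shows that the minimax risk tends to zero exactly when $d=o(\log n)$. It also shows that Theorem 2(b) is optimal up to powers of $\log\log n$.

***Q2. Is the exponential dependence on $h$ in Theorem 2(a) necessary?***

It is, in the worst case over classes.

**Theorem 4.** *Every binary class of Littlestone dimension $d\ge1$ has $\mathrm{Risk}_n(\mathcal F)\le C\sqrt{d/\log\log n}$ for $n\ge C$. For each $d$, some such class has $\mathrm{Risk}_n(\mathcal F)\ge c$ whenever $n<2^{2^d-1}$.* (See Appendix B.5 for the proof.)

## 7 Conclusion

Forecasting under hybrid non-stationarity does not require a fixed law of change, provided that the deployment window can be randomized. It requires exactly that the environment's memory class be online learnable, and one simple experiment works whenever any experiment does. Open problems include removing the remaining logarithmic factors, finding the exact rate for each class, and handling large sets of candidates.

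## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.
- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- J. Avigad, J. Rute. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. *Ergodic Theory Dynam. Systems*, 2015.
- I. Bojinov, D. Simchi-Levi, J. Zhao. Design and analysis of switchback experiments. *Management Science*, 2023.
- Y. Chandak, S. Jordan, G. Theocharous, M. White, P. Thomas. Towards safe policy improvement for non-stationary MDPs. *NeurIPS*, 2020a.
- Y. Chandak, G. Theocharous, S. Shankar, S. Mahadevan, M. White, P. Thomas. Optimizing for the future in non-stationary MDPs. *ICML*, 2020b.
- Y. Chandak, S. Shankar, N. Bastian, B. C. da Silva, E. Brunskill, P. Thomas. Off-policy evaluation for action-dependent non-stationary environments. *NeurIPS*, 2022. arXiv:2301.10330.
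- C. Daskalakis, N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. *STOC*, 2022.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 2013.
- W. Eberlein. Abstract ergodic theorems and weak almost periodic functions. *Trans. AMS*, 1949.
- U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM J. Comput.*, 2017.
- A. Grothendieck. Critères de compacité dans les espaces fonctionnels généraux. *Amer. J. Math.*, 1952.
- W. Hodges. Encoding orders and trees in binary relations. *Mathematika*, 1981.
- Y. Hu. Spectral design of random-duration switchbacks. arXiv:2609.13698, 2026.
- Y. Hu, S. Wager. Switchback experiments under geometric mixing. arXiv:2209.00197, 2022.
- R. Jones, I. Ostrovskii, J. Rosenblatt. Square functions in ergodic theory. *Ergodic Theory Dynam. Systems*, 1996.
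- L. Liu, M. Qiao. Online prediction with limited selectivity. arXiv:2508.09592, 2025.
- M. Qiao, G. Valiant. A theory of selective prediction. *COLT*, 2019.
- M. Qiao, G. Valiant. Exponential weights algorithms for selective learning. *COLT*, 2021.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- P. Thomas, G. Theocharous, M. Ghavamzadeh, I. Durugkar, E. Brunskill. Predictive off-policy policy evaluation for nonstationary decision problems, with applications to digital marketing. *AAAI*, 2017.

## Appendix A: Frequently Asked Questions

The examples here and in Appendices B.4 and B.5 have one-step episodes with a fixed observation. We call the action of $\pi_1$ action 1, and treat every other action as action 2. Thus $\pi_a$ plays action $a$.

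### A.1 Can the date or the horizon be fixed?

No, for the reasons given by Qiao and Valiant (2019). If the date is fixed, two environments can agree until then and pay 0 and 1 afterwards. If the horizon is fixed, let the return be an independent fair bit on each block of $\lceil L/2\rceil$ episodes. At least half of the deployment then falls in a bounded number of unseen blocks.

### A.2 Can the handover be dropped?

No, even with memory size 4. Let the environment store the last action and one bit, which it pays as the return. Whenever the action changes at an episode $t$, the bit is reset to a value $\xi_t$ drawn fairly in advance. With an empty handover, the candidate that was not just played has value $\xi_\tau$. The risk is therefore at least $1/4$.

### A.3 Would logged data with good overlap suffice?

Not for long horizons. Split time into blocks of length $w=\lceil2\log_2n\rceil$. Returns are zero until action 1 is played throughout a block, and afterwards they equal an unknown bit forever. This needs three states. Uniformly random actions reveal the bit with probability at most $1/n$. Yet for $L\ge4w$, the bit changes $\mathscr J(\pi_1)$ by at least $1/2$.

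### A.4 What are the limitations?

The guarantees average over the random window, so they do not certify a window fixed in advance. The rates are logarithmic in the lifetime or slower, which Theorems 3 and 4 show to be unavoidable. Finally, probes may cause lasting harm. The targets are defined from the state that the experiment actually reaches.

## Appendix B: Proofs of the Results

### B.1 Reduction to Variation across Scales

*Proof of Lemma 1.* It suffices to treat one $\pi$, at the cost of a factor $K$. Imagine that Step 2 continues through episode $n$, and let $(M_s)$ be the resulting path. Given $b$, this run is independent of $(k,\tau)$. Set $Y^j_s:=V_s^{\ell_j}(M_s)$ for $1\le s\le N$, and $Y^j_s:=0$ otherwise.

For a sequence $X$, write $\mathrm{past}(X)$ and $\mathrm{fut}(X)$ for its averages over $[\tau-W_k,\tau)$ and $[\tau,\tau+W_k)$. Put $(\Delta_kX)_\tau:=\mathrm{fut}(X)-\mathrm{past}(X)$. By construction,

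$$\mathscr J(\pi)=\mathbb E[\mathrm{fut}(Y^{k+1})\mid\mathcal D].$$

Let $\widetilde J$ be the unclipped forecast. By Jensen's inequality, it suffices to bound the second moment of

$$\widetilde J-\mathrm{fut}(Y^{k+1})=\underbrace{\widetilde J-\mathrm{past}(Y^k)}_{\text{(I)}}+\underbrace{\mathrm{fut}(Y^k-Y^{k+1})}_{\text{(II)}}-\underbrace{(\Delta_kY^k)_\tau}_{\text{(III)}}.$$

**Term (I): sampling.** Condition on $b,k,\tau$. For $s\in[\tau-W_k,\tau-\ell_k]$, let $Z_s$ be the mean return of the $(k,\pi)$-probe starting at $s$, or zero if there is none. Let $I_s$ indicate that no earlier probe covers $s$.

The variable $\zeta_s:=Z_s-p_kI_sY^k_s$ has mean zero given the history up to $M_s$, and $\mathbb E\zeta_s^2\le p_k$. For $s<s'$, the variable $\zeta_{s'}$ vanishes unless $I_{s'}=1$. In that case $\zeta_s$ is determined by the history up to $M_{s'}$. Hence the $\zeta_s$ are orthogonal, and

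$$\mathbb E\Big(\frac1g\sum_s\zeta_s\Big)^2\le\frac{p_kW_k}{g^2}=\frac1g.$$

Moreover,

$$\text{(I)}=\frac1g\sum_s\zeta_s-\Big[\mathrm{past}(Y^k)-\frac1{W_k}\sum_sI_sY^k_s\Big].$$

The bracket lies in $[0,1]$ and has mean at most $1/g+\ell_k/W_k\le2/g$. Therefore $\mathbb E\,\text{(I)}^2\le6/g$.

**Term (II): extrapolation.** The index $k$ is uniform on $[0,gB)$, and each value of $\tau$ has probability at most $2/N$. Jensen's inequality gives $\mathbb E\,\text{(II)}^2\le2\mathcal V(q)$.

**Term (III): drift.** At frequency $|\omega|\le\pi$, the Fourier multiplier of $\Delta_k$ has modulus

$$\frac{|1-e^{\mathrm iW_k\omega}|^2}{W_k|1-e^{\mathrm i\omega}|}\le\min\Big\{W_k|\omega|,\frac{2\pi}{W_k|\omega|}\Big\}.$$

The $W_k$ grow by a factor of at least two, so the squares of these bounds sum to at most 17. By Plancherel's identity, every finitely supported sequence $X$ satisfies

$$\sum_k\sum_\tau(\Delta_kX)_\tau^2\le17\sum_sX_s^2.\tag{1}$$

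In (III) the sequence itself depends on $k$, so we use dyadic chaining in the manner of Rademacher and Menshov. Let $k_i$ be $k$ rounded down to a multiple of $2^i$. Then

$$Y^k=Y^{k_u}+\sum_{i<u}(Y^{k_i}-Y^{k_{i+1}}).$$

Given $k_i$ and the run, $k$ is uniform on $2^i$ values. For $i=u$, inequality (1) gives $\mathbb E(\Delta_kY^{k_u})_\tau^2\le34/g$.

For $i<u$, put $X:=Y^{k_i}-Y^{k_{i+1}}$ and $Q:=q^{2^i}$, so that $S=gB/2^i$. The sequence $X$ is determined by $k_i$ and the run. Either $X=0$ or $k_i=k_{i+1}+2^i$. In the latter case, $N^{-1}\sum_sX_s^2\le\delta_{k_i/2^i-1}(Q)$. Since $k_i/2^i$ is uniform on $[0,S)$, inequality (1) yields

$$\mathbb E(\Delta_kX)_\tau^2\le34\cdot2^{-i}\,\mathcal V(Q)\le34\Big(2^{-i}\varepsilon+\frac D{gB}\Big).$$

By Minkowski's inequality, $\mathbb E\,\text{(III)}^2\le C(1/g+\varepsilon+u^2D/(gB))$. Adding the three bounds proves the lemma. ∎

### B.2 Online Learnable Memory

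*Proof of Lemma 2.* Consider families $v=(v_s)$ of functions $v_s:\mathcal M_s\to\mathbb R$. Define

$$(Pv)_s(m):=\mathbb E_\pi[v_{s+1}(M_{s+1})\mid M_s=m],\qquad A_\ell:=\frac1\ell\sum_{j<\ell}P^j.$$

Then $V^\ell=A_\ell V^1$. Shifting an average of $L$ numbers in $[0,1]$ by $j$ places changes it by at most $j/L$. Hence, for $s\le N$ and $\ell\le L\le\Lambda$,

$$(A_\ell V^L)_s=(A_LV^\ell)_s,\qquad\|(A_\ell V^L)_s-V^L_s\|_\infty\le\ell/L.\tag{2}$$

All episodes used in this proof are at most $N+2\Lambda\le n$.

Let $r:=2^h-1$. Suppose that $k_1<\dots<k_r$ lie in $[1,S-2]$, are at least three apart, and satisfy $\delta_{k_i}(Q)\ge\varepsilon$. We show that

$$\varepsilon\le8\mathfrak R_h(\mathcal F)+4/Q.\tag{3}$$

**Step 1: constructing thresholds.** For each $i$ and $s$, choose a state $m_{i,s}$ and a sign that attain the norm in the definition of $\delta_{k_i}(Q)$. These choices define a functional $\lambda_i(v):=N^{-1}\sum_{s\le N}\pm v_s(m_{i,s})$. The norms are at most one, so

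$$\lambda_i\big(V^{Q^{k_i}}-V^{Q^{k_i+1}}\big)\ge\varepsilon.$$

Set

$$\psi_i:=\lambda_i\circ(A_{Q^{k_i}}-A_{Q^{k_i+1}}),\qquad U^j:=V^{Q^{k_j-1}}\ \ (j\le r),\qquad U^{r+1}:=V^{Q^{k_r+2}}.$$

If $j\le i$, the averaging length in $U^j$ is at least $Q$ times shorter than both lengths in $\psi_i$. If $j>i$, it is at least $Q$ times longer than both. Thus (2) gives

$$\psi_i(U^j)\ge\varepsilon-2/Q\quad(j\le i),\qquad|\psi_i(U^j)|\le2/Q\quad(j>i).$$

Draw $j$ uniformly from $[1,2^h]$ and locate it by binary search. Let $i_a$ be the $a$-th query. Put $e_a=1$ if $j\le i_a$, and $e_a=-1$ otherwise. The $e_a$ are independent fair signs, and $i_a$ depends only on the earlier ones. Therefore

$$\mathbb E\sum_{a=1}^he_a\psi_{i_a}(U^j)\ge h(\varepsilon/2-2/Q).\tag{4}$$

**Step 2: bounding each episode's contribution.** For $\ell\le\Lambda$, group the terms of $\lambda_i(A_\ell v)$ by the episode at which $v$ is evaluated:

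$$\lambda_i(A_\ell v)=\frac1N\sum_{t<N+\Lambda}\mu_{i,t}(v_t).$$

Here $\mu_{i,t}$ is $1/\ell$ times a signed sum of at most $\ell$ probability measures on $\mathcal M_t$. Its total variation norm is therefore at most one. Also, $U^j_t$ is a convex combination of functions $f\circ\chi_t$. We claim that any signed measures $\mu_i$ on $\mathcal M_t$ of norm at most one satisfy

$$\mathbb E\sup_{f\in\mathcal F}\sum_ae_a\,\mu_{i_a}(f\circ\chi_t)\le h\,\mathfrak R_h(\mathcal F).\tag{5}$$

To see this, write each $\mu_i$ as the mean of a random signed point mass $\kappa_i\mathbf 1_{m_i}$, with $\kappa_i=\pm1$, drawn independently of the $e_a$. By Jensen's inequality, it suffices to prove (5) for each realization. The variables $e'_a:=e_a\kappa_{i_a}$ are again independent fair signs, and $\chi_t(m_{i_a})$ is a function of $e'_1,\dots,e'_{a-1}$. So (5) follows from the definition of $\mathfrak R_h$.

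Apply (5) to both terms of $\psi_i$, at each of the at most $2N$ episodes. The left side of (4) is then at most $4h\mathfrak R_h(\mathcal F)$, which proves (3).

Consequently, each residue class modulo three contains fewer than $r$ indices $k\in[1,S-2]$ with $\delta_k(Q)>8\mathfrak R_h(\mathcal F)+4/Q$. Counting $k=0$ and $k=S-1$ as well, there are at most $3\cdot2^h$ exceptional indices. Each has $\delta_k(Q)\le1$, and the lemma follows. ∎

### B.3 Finite and Linear Memory

We first prove a deterministic statement. Consider a finite family of *curves* $\phi:[s_\phi,n]\to[0,1]$, at least one of which starts at episode 1. Write $\phi(I)$ for the average of $\phi$ over an interval $I$.

Fix $\theta\ge0$. For $I=[a,a')$, call a possibly empty sequence $\phi_1,\dots,\phi_r$ *$I$-independent* if all its curves start by episode $a$, and there are intervals $U_j,U_j'\subseteq[a',n]$ such that the contrasts $z_j(\phi):=\phi(U_j)-\phi(U_j')$ satisfy

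$$z_j(\phi_j)^2>\theta+\sum_{i<j}z_j(\phi_i)^2\qquad(1\le j\le r).\tag{6}$$

This notion is adapted from the eluder dimension of Russo and Van Roy (2013). An $I$-independent sequence is also $I'$-independent for every subinterval $I'$ of $I$.

**Lemma 4.** *If all independent sequences have length at most $D$, where $D\ge1$, then*

$$\frac1{SN}\sum_{k<S}\sum_{s\le N}\ \max_{\phi:\,s_\phi\le s}\Big(\phi\big([s,s+Q^k)\big)-\phi\big([s,s+Q^{k+1})\big)\Big)^2\le C\Big(\theta+\frac1Q+\frac DS\Big).$$

*Proof.* Define

$$\Psi(I):=\max_{I\text{-independent}}\ \sum_j\big(1+\phi_j(I)^2\big)\in[0,2D],\qquad\Psi_k:=\frac1N\sum_{a\le N}\Psi\big([a,a+Q^k)\big).$$

Fix $1\le k\le S-2$ and $a\le N$. Let $(\phi_j)$ attain $\Psi(I)$ for $I=[a,a+Q^{k+2})$. Split $I$ into $Q^3$ cells $I'$ of length $Q^{k-1}$, and write $\operatorname{avg}$ for the average over cells. Put

$$\mathrm{gap}(I'):=\Psi(I')-\sum_j\big(1+\phi_j(I')^2\big)\ge0,\qquad v:=\operatorname{avg}\sum_j\big(\phi_j(I')-\phi_j(I)\big)^2.$$

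The variance identity gives

$$\operatorname{avg}\Psi(I')-\Psi(I)=\operatorname{avg}\mathrm{gap}(I')+v.\tag{7}$$

For a cell $I'=[s,s')$, set $U:=[s',s'+Q^k)$, $U':=[s',s'+Q^{k+1})$ and

$$E_k(s):=\max_{\phi:\,s_\phi\le s}\big(\phi(U)-\phi(U')\big)^2\le1.$$

If $E_k(s)>\theta+\sum_j(\phi_j(U)-\phi_j(U'))^2$, then the maximizing curve can be appended to $(\phi_j)$, giving a longer $I'$-independent sequence. This forces $\mathrm{gap}(I')\ge1$. Thus, in all cases,

$$E_k(s)\le\theta+\sum_j\big(\phi_j(U)-\phi_j(U')\big)^2+\mathrm{gap}(I').$$

For all but a fraction $1/Q$ of the cells, $U$ and $U'$ are unions of $Q$ and $Q^2$ cells of $I$. Each cell lies in at most $Q$ of these sets $U$ and at most $Q^2$ of these sets $U'$. Compare both averages with $\phi_j(I)$ and apply Jensen's inequality. On these cells, the middle term contributes at most $4v$ to the average. By (7),

$$\operatorname{avg}E_k(s)\le\theta+1/Q+4\big(\operatorname{avg}\Psi(I')-\Psi(I)\big).$$

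Now average over $a\le N$. Each cell starts at a shift of $a$ by at most $\Lambda$, so

$$\frac1N\sum_{s\le N}E_k(s)\le\theta+\frac1Q+4(\Psi_{k-1}-\Psi_{k+2})+(1+8D)\frac\Lambda N.$$

Summed over $k$, the differences $\Psi_{k-1}-\Psi_{k+2}$ telescope to at most $6D$. Also $\Lambda/N\le3/\sqrt n\le3/S$. Moving $U$ and $U'$ back to start at $s$ changes each average by at most $1/Q$, so the maximum in the lemma is at most $2E_k(s)+8/Q^2$. The two omitted values of $k$ contribute at most $2/S$. ∎

*Proof of Lemma 3.* **Memory size $d$.** Realize the Markov chain under $\pi$ by independent random maps $F_t:\mathcal M_t\to\mathcal M_{t+1}$. For each $s$ and $m\in\mathcal M_s$, take the curve

$$\phi_{s,m}(t):=J_{t,t}\big(F_{t-1}\circ\dots\circ F_s(m)\big).$$

The curves that start by episode $a$ have at most $d$ distinct restrictions to $[a,n]$. By (6), two curves in an independent sequence cannot have the same restriction. So Lemma 4 applies to every realization with $\theta=0$ and $D=d$. Since $V_s^\ell(m)=\mathbb E\,\phi_{s,m}([s,s+\ell))$, Jensen's inequality gives the claim.

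**Memory rank $d$.** Take $\phi_{s,m}(t):=J_{s,t}(m)$. For $s\le a'\le t$, this equals $\mathbb E_\pi[J_{a',t}(M_{a'})\mid M_s=m]$. Hence, for an independent sequence of length $r$, the matrix $(z_j(\phi_i))_{i,j}$ has rank at most $d$. Its entries lie in $[-1,1]$.

Let $w_i$ be its rows, and put $\Sigma_j:=\theta\,\mathrm{Id}+\sum_{i<j}w_iw_i^\top$. The right side of (6) is the $j$-th diagonal entry of $\Sigma_j$. The Cauchy–Schwarz inequality therefore gives $w_j^\top\Sigma_j^{-1}w_j>1$, so the determinant more than doubles at each step. It follows that

$$2^r\le\det(\Sigma_{r+1}/\theta)\le(1+r^2/\theta)^d.$$

Thus $r\le Cd\log(2d/\theta)$, and Lemma 4 applies. ∎

### B.4 The Characterization

We first set up notation shared by the lower bounds. Let $\mathrm{bits}(t)$ be the set of positions of the ones in the binary expansion of $t$, and let $t|k:=2^k\lfloor t/2^k\rfloor$. For $0\le s<t$, let $k(s,t)$ be the highest position at which $s$ and $t$ differ. Define the *cut*

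$$\mathrm{cut}(s,t):=t|k(s,t).$$

It is the unique integer in $(s,t]$ divisible by the highest power of two. For an episode $t$, let $s(t)$ be the last earlier episode whose action differs from that of $t$, or zero if there is none.

The environments below are built from independent signs $\xi_1,\dots,\xi_n$, drawn in advance. The return law at episode $t$ depends only on the actions and on $\xi_1,\dots,\xi_t$. So, given $\mathcal D$ and $(\xi_i)_{i<\tau}$, the remaining signs keep their original distribution. We condition on this information throughout. A lower bound averaged over the signs then holds for some fixed environment.

Choose $a\in\{1,2\}$ different from the action of episode $\tau-1$, or arbitrarily if $\tau=1$.

**Lemma 5.** *For $0<\eta\le1$, there is a set $\mathcal C\subseteq[\tau,n]$ of size at most $\lceil4/\eta\rceil$, determined by $\tau$ and $L$, with the following property. After any handover, $\mathrm{cut}(s(t),t)\in\mathcal C$ for at least $(1-\eta)L$ of the episodes $t$ in the deployment of $\pi_a$.*

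*Proof.* Let $\ell$ be the largest power of two not exceeding $\max\{1,\eta L\}$. Let $\mathcal C$ consist of its multiples in $[\tau,\tau+2L)\cap[1,n]$. The size bound holds because $\ell>\eta L/2$. During deployment, $\tau-1\le s(t)<\sigma$. After the first $\ell-1$ deployment episodes, $(s(t),t]$ contains a multiple of $\ell$. Its cut is then such a multiple, and lies in $\mathcal C$. ∎

*Proof of Theorem 1.*

**3 implies 1.** In Theorem 2(a), let $n\to\infty$ and then $h\to\infty$.

**1 implies 2.** Suppose that $\mathcal F$ has arbitrarily long $\gamma$-ladders. Take fair signs, and set

$$y_t:=\sum_{k\in\mathrm{bits}(t)}3^k\xi_{t|k}.$$

For $s<t$, the terms above position $k=k(s,t)$ cancel in $y_t-y_s$. The terms below it contribute at most $2\sum_{j<k}3^j<3^k$ in absolute value. Hence

$$\operatorname{sign}(y_t-y_s)=\xi_{\mathrm{cut}(s,t)}.\tag{8}$$

Choose a ladder indexed by an interval containing all possible values of $y_0,\dots,y_n$. Let $M_t$ record the previous actions, and let $G_t$ be Bernoulli with mean $f_{y_t}(x_{y_{s(t)}})$. Suppose that $\pi_1$ or $\pi_2$ runs from episode $i$ onward. Then $s(t)$ is the same for all $t\ge i$, and it is determined by $M_i$. So Assumption 1 holds for these two policies, with $\chi_i=x_{y_{s(t)}}$.

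To satisfy Assumption 1 for any further candidates, the lower bound needs each of them to act deterministically on the fixed observation too. Each then coincides with $\pi_1$ or $\pi_2$ in this environment. We include this in the standing convention for lower bounds in Section 3. It is automatic when $K=2$ or when all candidates are deterministic.

Apply Lemma 5 with $\eta=\gamma/4$. If all signs indexed by $\mathcal C$ are positive, then (8) gives $\mathscr J(\pi_a)\ge\alpha+3\gamma/4$. If all are negative, then $\mathscr J(\pi_a)\le\alpha+\gamma/4$. Each event has conditional probability at least $2^{-\lceil16/\gamma\rceil}$. On one of them, the forecast errs by at least $\gamma/4$. Therefore, for every $n$,

$$\mathrm{Risk}_n(\mathcal F)\ge2^{-\lceil16/\gamma\rceil}\gamma^2/16.\tag{9}$$

This also proves the last assertion of the theorem.

**2 implies 3.** This step is the known passage from trees to thresholds (Hodges, 1981; Alon et al., 2019; Daskalakis and Golowich, 2022). We include it for completeness.

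If the nodes of a complete binary tree with $h_1+\dots+h_p$ levels are colored with $p$ colors, then some color $i$ contains an embedded complete subtree with $h_i$ levels. The embedding preserves left and right descendants. To prove this by induction, decrease $h_i$ by one for the root's color, apply the claim to both child subtrees, and join the results at the root if both have that color.

Suppose that $\mathcal F$ is not online learnable. Then it shatters arbitrarily deep trees with some margin $2\gamma$. Partition $[0,1]$ into finitely many intervals of length at most $\gamma$. Starting from a very deep tree, repeat the following for $i=1,2,\dots$.

Choose a function $f_i$ associated with a path of the current tree. Color each node $v$ by the interval containing $f_i(x_v)$, and pass to a deep monochromatic subtree. Let its color have endpoints $\alpha_i\le\alpha_i'$, and let its root carry $(x_i,w_i)$.

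- If $w_i\ge\alpha_i$, keep the right child subtree and the functions of its paths. They all satisfy $f(x_i)\ge\alpha_i'+\gamma$.
- Otherwise keep the left child subtree and its functions. They all satisfy $f(x_i)\le\alpha_i-\gamma$.

In either case, $f_i(x_j)\in[\alpha_i,\alpha_i']$ for all $j\ge i$. By the pigeonhole principle, arbitrarily many rounds share both the color and the direction. These rounds form a $\gamma$-ladder, after reversing their order if the direction is left. ∎

### B.5 Quantitative Lower Bounds

Let $\nu:=\lceil\log_2(n+1)\rceil$ be the number of binary positions.

*Proof of Theorem 3.* We combine several tree-indexed sequences, each in the spirit of Qiao and Valiant (2019), and let the memory select among them.

Put $d':=\max\{1,\lfloor d/2\rfloor\}$ and $w:=\lceil\nu/d'\rceil$. Split the positions into at most $d'$ consecutive groups of size at most $w$. Let each sign equal $-1$ with probability $p:=1/(4w)$. For each group $\Gamma$, define

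$$r^\Gamma_t:=\prod_{k\in\Gamma\cap\mathrm{bits}(t)}\xi_{t|k}.$$

The return at episode $t$ is $(1+r_t^\Gamma)/2$, where $\Gamma$ is the group containing $k(s(t),t)$.

Note that $k(s(t),t)$ is the largest exponent of a power of two dividing some episode in the current run of equal actions. Its group can therefore be updated from the previous group, the previous action, the current action and $t$. This takes $2d'\le d$ states when $d\ge2$. When $d=1$ there is a single group, and no memory is needed.

The actions in the handover do not depend on the unseen signs. Thus

$$\mathscr J(\pi_a)=\frac12+\frac12\sum_{s,t}\omega_{s,t}\,r_t^{\Gamma(s,t)},$$

where $\Gamma(s,t)$ is the group of $k(s,t)$, and $\omega$ is a probability vector determined by $\mathcal D$. By Lemma 5 with $\eta=1/2$, some integer $z\ge\tau$ is the cut of pairs $(s,t)$ of total weight at least $1/16$.

Let $2^k$ be the largest power of two dividing $z$. The sign $\xi_z$ occurs in $r^\Gamma_t$ exactly when $k\in\Gamma$ and $t\in[z,z+2^k)$. This includes every pair with cut $z$. In all these products, the factors from higher positions are the same and have indices below $z$. Call their product $\zeta$. The other factors are fewer than $w$ distinct signs with indices above $z$, each with mean $1-2p$.

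Integrating out the signs after $z$ therefore turns $\mathscr J(\pi_a)$ into $X+\frac12\zeta\Omega\,\xi_z$. Here $X$, $\zeta$ and $\Omega$ are determined by $\mathcal D$ and the signs before $z$, and

$$\Omega\ge\frac{(1-2p)^w}{16}\ge\frac1{32}.$$

Since $\operatorname{Var}(\xi_z)=4p(1-p)\ge3p$, every forecast has expected squared error at least $3p/64^2\ge c\min\{1,d/\log n\}$. ∎

*Proof of Theorem 4.* A binary class of Littlestone dimension $d$ has $\mathfrak R_h\le C\sqrt{d/h}$ (Alon et al., 2021). The upper bound follows from Theorem 2(a) with $h=\lfloor\frac12\log_2\log n\rfloor$.

For the lower bound, let $\mathcal F$ consist of the $2^d$ indicators of initial segments of $2^d-1$ ordered points. Its Littlestone dimension is $d$. Use the environment of Appendix B.4 with return $\mathbf 1\{y_{s(t)}<y_t\}$.

Fix an episode $i$. For $s<i\le t$, the value $\mathrm{cut}(s,t)$ depends on $s$ only through $\mathrm{cut}(s,i)$, which takes at most $\nu$ values. By (8), the states at episode $i$ therefore have at most $\nu$ distinct response patterns. Choose one $s$ for each pattern, and order these representatives by $y_s$. Every response function is then the indicator of an initial segment.

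Hence Assumption 1 holds whenever $\nu\le2^d-1$, that is, whenever $n<2^{2^d-1}$. The argument for (9), with $\gamma=1$, completes the proof. ∎
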